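# Restless dependent bandits with few switches and few bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider restless $K$-armed bandits whose mixing coefficients decay like $t^{-\alpha}$, with $0<\alpha<1/2$. Zadorozhnyi, Blanchard and Carpentier showed that such dependence only adds a term $T^{1-\alpha}$ to the usual pseudo-regret $\sqrt{KT}$, up to logarithms. We ask what resources this additive effect consumes. With $S$ switches and $M$ bits of memory, the minimax pseudo-regret is, up to logarithms,
$$\sqrt{KT}\,(T/S)^{1/2-\alpha}+T^{1-\alpha}\lceil K/M\rceil^{\alpha}.$$
If instead each switch costs one unit, the minimax expected regret has the exact order $K^{1/(3-2\alpha)}T^{(2-2\alpha)/(3-2\alpha)}$, and it is attained without knowledge of $\alpha$. Thus every exponent between the i.i.d. value $1/2$ and the adversarial value $2/3$ occurs. We also prove matching problem-dependent bounds.

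**Keywords:** Restless bandits, mixing processes, switching costs, memory constraints.

## 1 Introduction

Let $T>K\ge2$. In each round $t\le T$, a learner picks an arm $I_t\in[K]$ and sees the reward $X_t^{I_t}\in[0,1]$ of that arm only. Each arm is a stationary process that evolves whether or not it is played.

Zadorozhnyi, Blanchard and Carpentier (2019), henceforth ZBC, studied this problem when the influence of the past fades like $t^{-\alpha}$. For $\alpha<1/2$ they obtained pseudo-regret $\tilde O(\sqrt{KT}+T^{1-\alpha})$, so the price of dependence is additive and does not scale with $K$. The reason lies in their sampling scheme. Active arms are pulled cyclically, and each process decorrelates while it waits for its turn. This means changing arm in every round and tracking all active arms at once. In ad placement, however, changing the displayed item may be costly, and the catalogue may be very large. We therefore ask: *how much switching, and how much storage, does the additive effect require?*

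For i.i.d. rewards both resources are nearly free. Regret $\tilde O(\sqrt{KT})$ is possible with $O(K\log\log T)$ switches (Cesa-Bianchi et al., 2013; Simchi-Levi and Xu, 2023), or with a constant number of arms in memory (Liau et al., 2018; Agarwal et al., 2022). A switching cost also leaves the coefficient of $\log T$ unchanged (Agrawal et al., 1988). For adversarial rewards, a unit switching cost raises the regret to $\tilde\Theta(K^{1/3}T^{2/3})$ (Arora et al., 2012; Dekel et al., 2014), and Gan (2026) sharpened the dependence on $T$ to $(T/\log T)^{2/3}$. To our knowledge, the literature on mixing bandits (Audiffren and Ralaivola, 2015; Grünewälder and Khaleghi, 2019; ZBC; Abélès et al., 2025) has not quantified the price of either resource.

We show that under slow mixing both have a polynomial price. A switching budget inflates the first term of the bound of ZBC, and a memory budget inflates the second. For unit switching costs we find the minimax rate up to a constant depending only on $\alpha$. The main new tool is a change of measure for *bounded* multiscale noise that remains valid under adaptive sampling.

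Section 2 gives the setting and a concentration inequality. Section 3 contains the algorithms and upper bounds, and Section 4 the lower bounds. Section 5 discusses the results. The proofs are in the appendix.

## 2 Setting and preliminaries

Write $\mu_k=\mathbb E X_t^k$, $\mu_\star=\max_k\mu_k$ and $\Delta_k=\mu_\star-\mu_k$. Policies know $T$ and may use a random seed independent of the rewards. Unless stated otherwise, $\alpha\in(0,1/2)$, and $c,C$ denote positive constants depending only on $\alpha$.

### 2.1 Notions of regret and resources

The pseudo-regret and the expected regret are
$$R(T)=\mathbb E\sum_{t\le T}\Delta_{I_t},\qquad \overline R(T)=\max_k\mathbb E\sum_{t\le T}\big(X_t^k-X_t^{I_t}\big).$$
As ZBC point out, they differ under dependence. The number of switches is $S_T=\sum_{t=2}^T\mathbf 1\{I_t\ne I_{t-1}\}$.

A policy *uses $M$ bits* if it carries only a state in $\{0,1\}^M$ from one round to the next. Its action is a function of the state, the time and the seed. Its next state is a function of these and the observed reward.

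### 2.2 Weak dependency assumption

Let $\mathcal F_i^k=\sigma(X_t^k:1\le t\le i)$. We denote by $\mathcal M_\alpha$ the class of bandits whose arms are weakly stationary and satisfy
$$\big\|\mathbb E[X^k_{i+d}\mid\mathcal F_i^k]-\mu_k\big\|_\infty\le d^{-\alpha}\qquad(i,d\ge1).\tag{1}$$
The joint law of the arms is arbitrary. Condition (1) is the $\mathcal C$-mixing assumption $\Phi_{\mathcal C}(d)\le d^{-\alpha}$ of ZBC, applied to the identity function.

Our lower bounds use $\{0,1\}$-valued, jointly strictly stationary arms that satisfy (1) even for the joint filtration. For such arms, (1) implies $\Phi_{\mathcal C}(d)\le d^{-\alpha}$ for the Lipschitz and total variation seminorms. All our results therefore hold for these two classes of ZBC as well.

### 2.3 Concentration toolbox

Let $\|Y\|_{\rm sg}$ be the least $\tau\ge0$ such that $\mathbb Ee^{\lambda Y}\le e^{\lambda^2\tau^2/2}$ for all real $\lambda$. This is a norm on centred sub-Gaussian variables. It gives $\mathbb P(|Y|>x)\le2e^{-x^2/2\tau^2}$ and $\|Y\|_4\le2\tau$.

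For $P\ge m$, an *$(n,m,P)$-comb* is a union of $n$ intervals of $m$ rounds whose starting points are $P$ rounds apart. Let $\hat\mu_k(A)$ be the average of $X_t^k$ over $t\in A$.

**Proposition 1.** *There is $\kappa_\alpha\ge1$ such that, under (1), every $(n,m,P)$-comb $A$ satisfies*
$$\|\hat\mu_k(A)-\mu_k\|_{\rm sg}\le\kappa_\alpha\big(m^{-\alpha}n^{-1/2}+(nP)^{-\alpha}\big).$$

The first term decreases with the number of visits, which costs switches. The second decreases with elapsed time, and sharing that time between arms costs memory. The proof is a dyadic martingale decomposition in the spirit of Peligrad et al. (2007). Throughout, we put
$$\Lambda=2\big(1+\kappa_\alpha\sqrt{12\log T}\big),\quad\theta_s=2^{-s},\quad D_s=\lceil(\Lambda/\theta_s)^{1/\alpha}\rceil,\quad q=\lceil\log_2T\rceil.$$

## 3 Main algorithms and regret upper bounds

### 3.1 Budget scenario

Algorithm 1 combines cyclic elimination (Auer and Ortner, 2010; ZBC) with repeated passes over the arms, as in Liau et al. (2018). All our algorithms stop at round $T$.

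> **Algorithm 1 (grouped elimination).** Input: a visit length $m$ and a group size $G$.
>
> Split $[K]$ into $\lceil K/G\rceil$ groups of at most $G$ consecutive arms. Set $\ell=0$.
>
> For each pass $r=1,\dots,q$ and each group, let $B$ be the whole group. Then run epochs $s=1,\dots,r$, as long as $B\neq\emptyset$:
> 1. Put $b=|B|$, $m_s=\min(m,D_s)$ and $n=\lceil\max\{(\Lambda/\theta_s)^2m_s^{-2\alpha},\,D_s/(bm_s)\}\rceil$.
> 2. Cycle $n$ times through $B$, staying $m_s$ rounds on each arm. Compute the epoch averages $\hat\mu_k$, with rewards rounded down to multiples of $1/T$.
> 3. Set $\ell\leftarrow\max\{\ell,\max_{k\in B}\hat\mu_k-\theta_s\}$. Remove from $B$ every $k$ with $\hat\mu_k+\theta_s<\ell$.
>
> If all passes finish, keep the current arm.

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Let $2Kq^2\le S\le T$ and $M\ge C_0\log T$. Then Algorithm 1 with $m=\lceil2T/S\rceil$ and $G=\lfloor M/(C_0\log T)\rfloor$ uses $M$ bits, always has $S_T\le S$, and satisfies on $\mathcal M_\alpha$*
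$$R(T)\le C(\log T)^{3/2}\rho,\qquad \rho:=\sqrt{KT}\,(T/S)^{1/2-\alpha}+T^{1-\alpha}\lceil K/M\rceil^\alpha .$$

### 3.2 Switching cost scenario

We now remove both budgets and charge one unit per switch.

**Theorem 3 (problem-dependent upper bound).** *There is a policy, given $\alpha$ and $T$, such that on every bandit in $\mathcal M_\alpha$ with a unique best arm,*
$$\limsup_{T\to\infty}\frac{R(T)+\mathbb ES_T}{\log T}\le C\sum_{k:\Delta_k>0}\Delta_k^{-(2-2\alpha)}.$$

For the expected regret, elimination is replaced by a randomized rule. Algorithm 2 runs optimistic follow-the-regularized-leader (Rakhlin and Sridharan, 2013; Wei and Luo, 2018) on blocks of rounds. Its regularizer is that of Audibert and Bubeck (2009), with a log-barrier added as in Bubeck et al. (2018). It halves the block length when the observed fluctuations outweigh the cost of switching.

> **Algorithm 2 (block halving).** Let $m_0$ be the largest power of two with $m_0^2K\log(eT/K)\le T$. Play each arm $k$ in turn for $m_0$ rounds, and let $h_k$ be its average reward.
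>
> For each epoch $m=m_0,m_0/2,\dots,1$, set $Z=0\in\mathbb R^K$, $\Omega=0$, $a_m=T/(m^2\sqrt K)$ and $\psi_m(x)=\sum_k(a_m\sqrt{x_k}+2\log x_k)$. Repeat:
> 1. If fewer than $m$ rounds remain, keep the current arm to the end.
> 2. Let $p$ maximize $\langle x,Z+h\rangle+\psi_m(x)$ over the simplex. Draw $I\sim p$ and play it for $m$ rounds. Let $y$ be its average reward minus $h_I$.
> 3. Add $h+(y/p_I)\mathbf e_I$ to $Z$, and add $\omega=\min\{3,\,5y^2/(a_m\sqrt{p_I})\}$ to $\Omega$.
> 4. If $\Omega>T/m^2$ and $m>1$, go to the next epoch.

**Theorem 4 (problem-independent upper bound).** *Let the rewards in $[0,1]$ have any joint law. Suppose that, for some $\beta\in[0,1/2]$, $\kappa\ge1$ and numbers $\mu_k$, every interval $A$ satisfies $\|\hat\mu_k(A)-\mu_k\|_4\le\kappa|A|^{-\beta}$. Then Algorithm 2 satisfies*
$$\overline R(T)+\mathbb ES_T\le40\sqrt{KT\log(eT/K)}+840\,T\,(\kappa^2K/T)^{1/(3-2\beta)}.$$

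The algorithm knows neither $\beta$ nor $\kappa$. The hypothesis holds with $\beta=1/2$ for i.i.d. arms, with $\beta=0$ for arbitrary reward sequences, and with $\beta=\alpha$, $\kappa=4\kappa_\alpha$ on $\mathcal M_\alpha$, by Proposition 1.

## 4 Lower bounds for regret with limited resources

**Theorem 5 (switches).** *Let $K\le S\le T$. There are bandits $\nu_0,\dots,\nu_K\in\mathcal M_\alpha$ with the following property. Every policy has $R(T)=\overline R(T)=0$ on $\nu_0$. If it has $\mathbb E_{\nu_0}S_T\le S$, then on some $\nu_k$*
$$R(T)=\overline R(T)\ge c\sqrt{KT}\,(T/S)^{1/2-\alpha}.$$

The idea of hiding the gap behind multiscale noise common to all arms is due to Dekel et al. (2014). Their noise is Gaussian and non-stationary, whereas (1) is an almost sure bound at every lag. We use bounded noise at each scale, and replace their Gaussian divergence computation by a volume-preserving change of variables.

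**Theorem 6 (memory).** *For every $M\ge1$ and every policy using $M$ bits, some bandit in $\mathcal M_\alpha$ gives $R(T)\ge T^{1-\alpha}\lceil K/M\rceil^\alpha/320$.*

The proof embeds the hide-and-seek problem of Shamir (2014) into a slowly mixing bandit.

Call a family of policies, one for each $T$, *consistent* if $R(T)=o(T^a)$ for all $a>0$ on every bandit in $\mathcal M_\alpha$.

**Theorem 7 (problem-dependent lower bound).** *For any $\Delta_2,\dots,\Delta_K\in(0,2^{-9}]$ there is a bandit in $\mathcal M_\alpha$, with independent arms and these gaps, on which every consistent family satisfies*
$$\liminf_{T\to\infty}\frac{R(T)+\mathbb ES_T}{\log T}\ge\frac1{256}\sum_{k\ge2}\Delta_k^{-(2-2\alpha)}.$$

**Corollary 8 (minimax rates).**

*(a) For $S,M$ as in Theorem 2, the minimax pseudo-regret on $\mathcal M_\alpha$ with $S$ switches and $M$ bits lies between $c\rho$ and $C(\log T)^{3/2}\rho$.*

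*(b) For all $T>K\ge2$, with $S_\star=K^{1/(3-2\alpha)}T^{(2-2\alpha)/(3-2\alpha)}$,*
$$c\,S_\star\le\inf_{\rm policies}\ \sup_{\mathcal M_\alpha}\big(\overline R(T)+\mathbb ES_T\big)\le C\,S_\star .$$

## 5 Discussion

### 5.1 Scenarios in which the additive effect survives

We ignore logarithms in this subsection. If $K\le T^{1-2\alpha}$, the bound of ZBC is $T^{1-\alpha}$. By Corollary 8(a), $K^{1/(1-2\alpha)}$ switches and $K$ bits are necessary and sufficient to attain it.

If $K\ge T^{1-2\alpha}$, ZBC recover the i.i.d. rate $\sqrt{KT}$. Theorem 5 shows that this takes about $T$ switches, against about $K$ for i.i.d. arms. In this regime their continual cycling is unavoidable.

If either resource is cut to its i.i.d. level, that is, about $K$ switches or polylogarithmic memory, the minimax pseudo-regret becomes $K^\alpha T^{1-\alpha}$.

### 5.2 Comparison to known regret bounds

When switches are free, the minimax expected regret is $\Theta(\sqrt{KT})$ for every $\alpha$, because the adversarial policy of Audibert and Bubeck (2009) applies. ZBC suggested, through delayed feedback, that weak dependence lies between the i.i.d. and adversarial settings. Corollary 8(b) establishes such an interpolation for switching costs, with matching bounds and no logarithmic factor.

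The gap dependence interpolates in the same way. The factor $\Delta^{-(2-2\alpha)}$ lies between the i.i.d. factor $\Delta^{-1}$ and the factor $\Delta^{-2}$ found by Amir et al. (2022) for stochastically constrained adversaries.

The best-of-both-worlds algorithms of Rouyer et al. (2021) and Amir et al. (2022) guarantee order $K^{1/3}T^{2/3}$ in the worst case over i.i.d. instances. Amir et al. ask what can be achieved on i.i.d. rewards while keeping the adversarial guarantee. For unit costs, Theorem 4 answers the gap-free version of this question: Algorithm 2 attains $\tilde O(\sqrt{KT})$ and $O(K^{1/3}T^{2/3})$ simultaneously. We do not address its gap-dependent version.

## 6 Conclusions

The additive effect of slow mixing is paid for in switches and in memory, and each resource controls one term of the pseudo-regret. With a switching cost, the mixing exponent determines both the minimax exponent and the power of the gaps.

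Two questions remain open. The first is the exact logarithmic factor in Corollary 8(a), together with the range $S<2Kq^2$. The second is the rate in Corollary 8(b) for mutually independent arms, since Theorem 5 uses noise shared by the arms.

## Appendix A. Proofs of the results

### A.1 Proof of Proposition 1

Drop the index $k$, put $Z_t=X_t-\mu$, and let $\mathcal F_i$ be trivial for $i\le0$. With $J=\lceil\log_2(nP)\rceil$, write
$$Z_t=\big(Z_t-\mathbb E[Z_t|\mathcal F_{t-1}]\big)+\sum_{j=0}^{J-1}\delta_{j,t}+\mathbb E[Z_t|\mathcal F_{t-2^J}],$$
where $\delta_{j,t}=\mathbb E[Z_t|\mathcal F_{t-2^j}]-\mathbb E[Z_t|\mathcal F_{t-2^{j+1}}]$. Summed over $A$, the first term has norm at most $\sqrt{|A|}$ by Azuma–Hoeffding. The sum of the last terms is centred and bounded by $|A|(nP)^{-\alpha}$, so its norm obeys the same bound.

Fix $j$. Let $Q_i=(i2^j,(i+1)2^j]$ and $\Gamma_i=\sum_{t\in A\cap Q_i}\delta_{j,t}$. Then $\Gamma_i$ is $\mathcal F_{i2^j}$-measurable and centred given $\mathcal F_{(i-2)2^j}$. By (1), $|\Gamma_i|\le2^{1-\alpha j}|A\cap Q_i|$. Hence the even and the odd $\Gamma_i$ each form a bounded martingale difference sequence, and
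$$\Big\|\sum_i\Gamma_i\Big\|_{\rm sg}\le4\cdot2^{-\alpha j}\Big(|A|\max_i|A\cap Q_i|\Big)^{1/2}.$$
Any $P$ consecutive rounds contain at most $m$ points of $A$, so $|A\cap Q_i|\le\min(2^j,m)+2^jm/P$. Since $0<\alpha<1/2$,
$$\sum_{j\ge0}2^{-\alpha j}\sqrt{\min(2^j,m)}\le Cm^{1/2-\alpha},\qquad\sum_{j<J}2^{(1/2-\alpha)j}\le C(nP)^{1/2-\alpha}.$$
Adding the norms and dividing by $|A|=nm$ proves the claim. ∎

**The event $\mathcal E$.** Let $\mathcal E$ be the event that
$$|\hat\mu_k(A)-\mu_k|\le\tfrac\Lambda2\big(m^{-\alpha}n^{-1/2}+(nP)^{-\alpha}\big)\tag{2}$$
for all arms and all combs $A\subset[T]$ with $nP\le T$, with or without rounding. There are at most $T^5$ pairs of an arm and a comb, and rounding costs at most $1/T\le(nP)^{-\alpha}$. Proposition 1 and a union bound give $\mathbb P(\mathcal E^c)\le2/T$. Since (2) covers all combs, it applies to adaptively chosen ones, whatever the joint law of the arms.

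### A.2 Proof of Theorem 2

*Resources.* At most $T/m+1$ visits have planned length $m$. If $m_s<m$, then $m_s=D_s$ and $n=1$, so there are at most $Kq^2$ other visits. Thus $S_T\le T/m+Kq^2\le S$. The state consists of $B$, at most $G$ sums of rounded rewards, the number $\ell$ and a fixed number of counters. This takes at most $C_0G\log T\le M$ bits.

*Gaps of played arms.* Work on $\mathcal E$. A completed epoch $s$ samples each arm of $B$ on an $(n,m_s,bm_s)$-comb. By (2) and the choice of $n$, we have $|\hat\mu_k-\mu_k|\le\theta_s$. Hence $\ell\le\mu_\star$ at all times, and a best arm is never removed. After pass $r$ we therefore have $\ell\ge\mu_\star-2\theta_r$. Pass $q$ cannot finish, because $D_q>T$.

An arm played in epoch $s\ge2$ of pass $r\ge s$ survived epoch $s-1$ of that pass. So $\mu_k+2\theta_{s-1}\ge\mu_\star-2\theta_{r-1}$, which gives $\Delta_k\le8\theta_s$. This bound is trivial for $s=1$.

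*Regret.* Since $m_s^{2\alpha}\le D_s^{2\alpha}\le2(\Lambda/\theta_s)^2$, an epoch $s$ has length
$$nbm_s\le bm_s+b(\Lambda/\theta_s)^2m_s^{1-2\alpha}+D_s\le3b(\Lambda/\theta_s)^2m^{1-2\alpha}+2(\Lambda/\theta_s)^{1/\alpha}.$$
Fix $\lambda>0$. Epochs with $\theta_s\le\lambda$ cost at most $8\lambda T$ in total. Sum the cost of the others over the $g=\lceil K/G\rceil$ groups, the $q$ passes and the geometric sequence $\theta_s$. Including $\mathcal E^c$, we get
$$R(T)\le2+8\lambda T+Cq\big(K\Lambda^2m^{1-2\alpha}\lambda^{-1}+g\Lambda^{1/\alpha}\lambda^{1-1/\alpha}\big).$$
For $\lambda=\Lambda\big(\sqrt{qKm^{1-2\alpha}/T}+(qg/T)^\alpha\big)$, this is at most $C\lambda T$. The bounds $m\le3T/S$ and $g\le C\lceil K/M\rceil\log T$ finish the proof. ∎

### A.3 Proof of Theorem 3

The policy first plays each arm for $w=\lceil\sqrt{\log T}\rceil$ consecutive rounds. Let $\hat k$ be the empirically best arm. Starting from $B=[K]$, it then runs epochs $s=1,2,\dots$ until one arm remains, and plays that arm to the end.

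Epoch $s$ has $n_s=\lceil\Lambda^2\theta_s^{2\alpha-2}\rceil$ cycles. A cycle visits each arm of $B$ for $2^s$ rounds, and then waits on $\hat k$ for $D_s$ rounds, ignoring the waiting rewards. After the epoch, arms with $\hat\mu_k<\max_{j\in B}\hat\mu_j-2\theta_s$ are removed.

On $\mathcal E$, the estimates of epoch $s$ are accurate to $\theta_s$. So the best arm survives, and arm $k$ is active in epoch $s$ only if $\Delta_k\le8\theta_s$. A suboptimal arm $k$ thus receives at most $C\Lambda^2\Delta_k^{2\alpha-2}$ visits, each with pseudo-regret at most $8$. Every cycle contains such a visit, so we may charge at most three switches to each. This gives the stated main term.

The initial rounds and $\mathcal E^c$ contribute $o(\log T)$. On $\mathcal E$, the total waiting time is $O((\log T)^{1+1/(2\alpha)})$ for the fixed bandit. Waiting incurs pseudo-regret only if $\hat k$ is suboptimal. By Proposition 1 this has probability at most $2K\exp(-c\Delta_{\min}^2w^{2\alpha})$, where $\Delta_{\min}$ is the smallest positive gap. The expected cost of waiting therefore tends to zero. ∎

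### A.4 Proof of Theorem 4

*One block.* Fix an epoch $m$. Let $F(Z)=\max_x\{\langle x,Z\rangle+\psi_m(x)\}$, with the maximum over the simplex. Let $\mathrm{Br}$ be the Bregman divergence of $-\psi_m$, and put $\hat Y=h+(y/p_I)\mathbf e_I$. The maximizer $p$ is interior, so for $x$ in the simplex
$$\langle x,Z+h\rangle+\psi_m(x)=F(Z+h)-\mathrm{Br}(x,p).$$
Also $F(Z+h)\le F(Z)+\langle p,h\rangle$. Keep only coordinate $I$ of $\mathrm{Br}$ and write $x_I=p_I(1+z)$. This gives
$$F(Z+\hat Y)-F(Z)-\langle p,\hat Y\rangle\le\sup_{z>-1}\Big\{zy-2\big(z-\log(1+z)\big)-\tfrac{a_m\sqrt{p_I}}2\big(\sqrt{1+z}-1\big)^2\Big\}.$$
For $z\ge3$ the expression is negative, since $|y|\le1$ and $z\ge2\log(1+z)$. For $z\le3$ we have $zy\le3$ and $(\sqrt{1+z}-1)^2\ge z^2/9$. So the supremum is at most $\omega$.

*One epoch.* Fix an arm $k$ and put $u=(1-K/T)\mathbf e_k+\mathbf 1/T$. Sum the last inequality over the blocks of the epoch and use $F(Z)\ge\langle u,Z\rangle+\psi_m(u)$:
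$$\sum\langle u-p,\hat Y\rangle\le F(0)-\psi_m(u)+\Omega\le a_m\sqrt K+2K\log(T/K)+\Omega\le7T/m^2.$$
The last step uses $m\le m_0$ and $\Omega\le4T/m^2$, which also holds for $m=1$. The epoch makes at most $T/m$ switches.

Condition on all rewards and on the previous draws. The position of the next block is then fixed, and $\hat Y$ is unbiased for the vector of average rewards on that block. Multiply the last display by $m$, add the switches, and sum over epochs. The initial rounds, the final incomplete block and the replacement of $\mathbf e_k$ by $u$ cost at most $4Km_0\le4T/m_0$ together. If $\underline m$ is the last block length, we obtain
$$\overline R(T)+\mathbb ES_T\le20\,\mathbb E[T/\underline m].\tag{3}$$

*The last block length.* Every block of epoch $m$ is one of the at most $T/m$ intervals $A=(im,(i+1)m]\subset[T]$. Put $y_{A,k}=\hat\mu_k(A)-h_k$. Since $m\le m_0$, we have $\|y_{A,k}\|_4\le2\kappa m^{-\beta}$. By Cauchy–Schwarz, the conditional mean of $\omega$ on block $A$ is at most
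$$\frac5{a_m}\sum_k\sqrt{p_k}\,y_{A,k}^2\le\frac5{a_m}\Big(\sum_ky_{A,k}^4\Big)^{1/2}.$$
Sum over all these intervals, whether or not they belong to the epoch, and apply Jensen's inequality. The final value of $\Omega$ in epoch $m$, taken as zero if the epoch is not reached, has mean at most $20\kappa^2Km^{1-2\beta}$.

Put $m_*=(T/(\kappa^2K))^{1/(3-2\beta)}$. By Markov's inequality, the test in step 4 ends epoch $m$ with probability at most $20(m/m_*)^{3-2\beta}$. That event increases $T/\underline m$ by $T/m$. Summing over powers of two,
$$\mathbb E\frac T{\underline m}\le\frac T{m_0}+\sum_m\frac Tm\min\big\{1,20(m/m_*)^{3-2\beta}\big\}\le2\sqrt{KT\log(eT/K)}+\frac{42\,T}{m_*}.$$
Insert this in (3). ∎

### A.5 Proof of Theorem 5

**Step 1: the bandits.** Choose $J\ge0$ with $2^J\le T/S<2^{J+1}$, and let $U$ be uniform on $\{0,\dots,2^J-1\}$. For $0\le j\le J$, the *blocks of level $j$* are the intervals $U+(i2^j,(i+1)2^j]$, $i\in\mathbb Z$. Attach to each block $Q$ an independent variable $\xi_Q$ with density
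$$g(x)\propto(\cos x)^{2/\alpha}\,\mathbf 1\{|x|<\pi/2\}.$$
Put $a=(1-2^{-\alpha})/(2\pi)$, let $a_Q=a2^{-\alpha j}$ for $Q$ of level $j$, and set $W_t(\xi)=\sum_{Q\ni t}a_Q\xi_Q$. The levels $j\ge j_0$ contribute at most $2^{-\alpha j_0}/4$ to $|W_t|$.

Let $V_t$ be i.i.d. uniform on $[0,1]$, independent of the rest, and let $\Delta\in(0,1/4]$ be chosen below. In bandit $\nu_k$, $0\le k\le K$, arm $l\in[K]$ pays
$$X_t^l=\mathbf 1\big\{V_t\le\tfrac12+W_t(\xi)+\Delta\mathbf 1\{l=k\}\big\}.$$
The uniform phase $U$ makes this process strictly stationary.

To check (1), condition on $U$, on $(V_t)_{t\le i}$ and on the variables of all blocks meeting $(-\infty,i]$. A block of length at most $d$ that contains $i+d$ is not among these. So the conditional mean of $W_{i+d}$ involves only levels with $2^j>d$, and its absolute value is at most $d^{-\alpha}/4$.

Since $V_t$ is independent of $(I_t,W_t)$, both regrets vanish on $\nu_0$. On $\nu_k$ with $k\ge1$, both equal $\Delta\sum_t\mathbb P_k(I_t\ne k)$.

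**Step 2: a change of variables.** Condition on $U$, on $(V_t)$ and on the learner's seed. Keep only the finitely many blocks that meet $[T]$, and let $f(\xi)=\prod_Qg(\xi_Q)$.

For $y\in\mathbb R^T$, let $I_t(y)$ be the action taken after receiving the rewards $\mathbf 1\{V_s\le\frac12+y_s\}$, $s<t$. It depends only on $y_1,\dots,y_{t-1}$. In $\nu_k$ with noise vector $\zeta$, the actions are $I_t(y)$, where $y$ solves the recursion
$$y_t=W_t(\zeta)+\theta\,\mathbf 1\{I_t(y)=k\}\tag{4}$$
with $\theta=\Delta$. The value $\theta=0$ gives $\nu_0$.

For any real vector $\xi$, consider the actions $I_t(W(\xi))$. Call a block *flat* if these actions are constant on its intersection with $[T]$. Call it *maximal* if it is flat and lies in no flat block of higher level. Each round lies in exactly one maximal block. Put $v_Q^k(\xi)=1/a_Q$ if $Q$ is maximal with action $k$, and $v_Q^k(\xi)=0$ otherwise. Then $v^k(\xi)$ depends on $\xi$ only through the actions, and
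$$W_t(v^k(\xi))=\mathbf 1\{I_t(W(\xi))=k\}.$$

For every real $\theta$, the map $\Psi_\theta(\xi)=\xi-\theta v^k(\xi)$ is a bijection. Indeed, if $\Psi_\theta(\xi)=\zeta$, then $y=W(\xi)$ solves (4). This determines $y$, then $v^k$, and then $\xi=\zeta+\theta v^k$. Conversely, the vector $\xi$ built in this way from any $\zeta$ satisfies $W(\xi)=y$, and hence $\Psi_\theta(\xi)=\zeta$.

Moreover, $\Psi_\theta$ is a translation on each of the finitely many measurable sets on which the action sequence is fixed. So it preserves Lebesgue measure, and $f_\theta=f\circ\Psi_\theta$ is a probability density. By (4), the actions in $\nu_k$ have the law of $I(W(\xi))$ with $\xi\sim f_\Delta$. In $\nu_0$ they have the law of the same function with $\xi\sim f$.

**Step 3: Hellinger distance.** For $|x|<\pi/2$ and real $u$,
$$\Big(\frac{g(x+u)g(x-u)}{g(x)^2}\Big)^{1/4}\ge1-\frac{u^2}{2\alpha\cos^2x}.\tag{5}$$
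If $|x|+|u|<\pi/2$, the left side equals $(1-\sin^2u/\cos^2x)^{1/(2\alpha)}$, and Bernoulli's inequality applies. Otherwise $|u|\ge\cos x$, and the right side is negative.

Since $f_{-\Delta}$ is also a density, $\int\sqrt{ff_{-\Delta}}\le1$. Together with the AM–GM inequality and (5), this gives
$$\begin{aligned}1-\int\sqrt{ff_\Delta}&\le2-\int\sqrt f\,\big(\sqrt{f_\Delta}+\sqrt{f_{-\Delta}}\big)\\&\le2\int_{f>0} f\Big(1-\big(f_\Delta f_{-\Delta}/f^2\big)^{1/4}\Big)\le\frac{\Delta^2}\alpha\int_{f>0} f\sum_Q\frac{(v_Q^k)^2}{\cos^2\xi_Q}.\end{aligned}$$
The last step uses $\prod r_Q\ge1-\sum\epsilon_Q$, valid when $\epsilon_Q\ge0$ and $r_Q\ge\max(0,1-\epsilon_Q)$.

Let $H_k$ be the average of the left side over the conditioning variables. The usual comparison of total variation and Hellinger distance gives $\mathbb P_k(I_t=k)\le\mathbb P_0(I_t=k)+\sqrt{2H_k}$. Each maximal block has exactly one action, so
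$$\sum_{k=1}^KH_k\le\frac{\Delta^2}{\alpha a^2}\sum_{j=0}^J2^{2\alpha j}\,\mathbb E_0\sum_{Q\text{ of level }j}\frac{\mathbf 1\{Q\text{ maximal}\}}{\cos^2\xi_Q}.\tag{6}$$

**Step 4: counting maximal blocks.** At most $3T2^{-j}\le6S2^{J-j}$ blocks of level $j$ meet $[T]$. A maximal block of level $j<J$ has a parent that contains a switch, so there are at most $2S_T$ such blocks. At every level, including $J$, the expected number of maximal blocks under $\nu_0$ is thus at most $6S$.

Bounding the normalizing integral of $g$ from below on $[-\pi/4,\pi/4]$ gives $\mathbb E(\cos\xi_Q)^{-2/\alpha}\le2^{1+1/\alpha}\le3^{1/\alpha}$. By Hölder's inequality, the expectation in (6) is at most
$$(6S)^{1-\alpha}\big(6S\,2^{J-j}3^{1/\alpha}\big)^\alpha=18\,S\,2^{\alpha(J-j)}.$$
The sum over $j$ is now geometric and dominated by $j=J$. Hence $\sum_kH_k\le C_1\Delta^2S(T/S)^{2\alpha}$, where $C_1=18/(\alpha a^2(1-2^{-\alpha}))\ge1$.

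Take $\Delta=\sqrt{K/(32C_1S)}\,(T/S)^{-\alpha}$, which is at most $1/4$. Then $\sum_kH_k\le K/32$, and for every $t$,
$$\frac1K\sum_k\mathbb P_k(I_t=k)\le\frac1K+\Big(\frac2K\sum_kH_k\Big)^{1/2}\le\frac34.$$
So the regret on some $\nu_k$ is at least $\Delta T/4$. ∎

### A.6 Proof of Theorem 6

A *spin arm* with parameters $(m,\gamma,\epsilon)$, where $\gamma\in[1/4,3/4]$ and $\epsilon\in[0,1/2]$, is defined as follows. Draw a phase $U$ uniformly from $\{0,\dots,m-1\}$. Give each block $U+(im,(i+1)m]$ an independent spin $\zeta_i\in\{-1,1\}$ with mean $\epsilon$. In block $i$ the arm pays $\mathbf 1\{V_t\le\gamma+\frac14m^{-\alpha}\zeta_i\}$, with independent uniform $V_t$.

This arm is strictly stationary with mean $\gamma+\epsilon m^{-\alpha}/4$. At lag $d$, its conditional mean deviates from this by zero if $d\ge m$, and by at most $m^{-\alpha}$ otherwise. So (1) holds.

Put $n=\lceil K/M\rceil$, $m=\lceil T/n\rceil$ and $\epsilon=1/10$. Under $\mathbb P_0$, take $K$ spin arms with parameters $(m,1/2,0)$, sharing one phase and otherwise independent. Under $\mathbb P_k$, change the spin mean of arm $k$ to $\epsilon$.

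Condition on the phase, the uniform variables and the seed. The learner's state after a block is then a function of its state before the block and of that block's spin vector $\zeta\in\{-1,1\}^K$. This is the setting of Shamir (2014). We derive the information bound directly, through the standard level-one inequality, in order to cover all $K\ge2$.

Fix the state before a block, and let $\Sigma$ be the state after it. Put $b(\sigma)=\mathbb E_0[\zeta\mid\Sigma=\sigma]$. By Jensen's inequality,
$$e^{\|b(\sigma)\|^2}\le\mathbb E_0\big[e^{\langle b(\sigma),\zeta\rangle}\mid\Sigma=\sigma\big]\le e^{\|b(\sigma)\|^2/2}/\mathbb P_0(\Sigma=\sigma).$$
So $\mathbb E_0\|b(\Sigma)\|^2$ is at most twice the entropy of $\Sigma$, and hence at most $2\min(M,K)$.

The likelihood ratio of $\Sigma$ under $\mathbb P_k$ is $1+\epsilon b_k(\Sigma)$, and $\mathbb E_0b_k(\Sigma)=0$. Since $-\log(1+x)\le-x+x^2$ for $x\ge-1/2$, the conditional divergences $\mathrm{KL}(\mathbb P_0\|\mathbb P_k)$ of $\Sigma$ sum over $k$ to at most $2\epsilon^2\min(M,K)$.

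Fix a round $t$. At most $n$ blocks meeting $[T]$ precede its block. Let $\mathrm{KL}_k$ be the divergence between the laws of the state at the start of that block. The chain rule gives $\sum_k\mathrm{KL}_k\le2\epsilon^2n\min(M,K)\le4\epsilon^2K$.

The current spin vector is independent of that state, and its likelihood ratio is at most $1+\epsilon$. By Pinsker's inequality,
$$\frac1K\sum_k\mathbb P_k(I_t=k)\le\frac{1+\epsilon}K\sum_k\Big(\mathbb P_0(I_t=k)+\sqrt{\mathrm{KL}_k/2}\Big)\le(1+\epsilon)\big(\tfrac12+\sqrt2\,\epsilon\big)<\tfrac34.$$
Now remove the conditioning and sum over $t$. The gap is $m^{-\alpha}/40$ and $m\le2T/n$. So for some $k$, $R(T)\ge Tm^{-\alpha}/160\ge T^{1-\alpha}n^\alpha/320$. ∎

### A.7 Proof of Theorem 7

Let arm 1 be i.i.d. Bernoulli$(1/2)$. For $k\ge2$, take independent spin arms with parameters $(m_k,\frac12-\Delta_k,0)$, where $m_k=\lceil1/\Delta_k\rceil$.

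Fix $k\ge2$. Define an alternative $\mathbb P'$, with pseudo-regret $R'$, by changing the spin mean of arm $k$ to
$$\epsilon_k=8\Delta_km_k^\alpha\le8\sqrt{2\Delta_k}\le1/2.$$
Under $\mathbb P'$, arm $k$ has mean $\frac12+\Delta_k$.

Add to the observations all phases, and the current spin of arm $k$ whenever that arm is pulled. The conditional law of a new observation then differs between the two bandits only when a new spin is revealed. Let $L_k$ be the number of blocks of arm $k$ in which it is pulled. By the chain rule, the laws of the observations satisfy
$$\mathrm{KL}(\mathbb P\|\mathbb P')=-\tfrac12\log(1-\epsilon_k^2)\,\mathbb EL_k\le128\,\Delta_k^{2-2\alpha}\,\mathbb EL_k.$$
Let $N_k$ be the number of pulls of arm $k$. The Bretagnolle–Huber inequality and consistency give
$$\tfrac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}\le\mathbb P(N_k>T/2)+\mathbb P'(N_k\le T/2)\le\frac{2\big(R(T)+R'(T)\big)}{\Delta_kT}\le T^{-1+o(1)}.$$
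Hence $\mathbb EL_k\ge(1-o(1))\Delta_k^{2\alpha-2}\log T/128$.

A run of $l$ consecutive pulls of arm $k$ meets at most $l/m_k+2\le\Delta_kl+2$ of its blocks, and there are $S_T+1$ runs in total. So $\sum_{k\ge2}\mathbb EL_k\le R(T)+2\mathbb ES_T+2$, and the theorem follows. ∎

### A.8 Proof of Corollary 8

Part (a) combines Theorems 2, 5 and 6.

For part (b), note that $K\le S_\star\le T$ and $\sqrt{KT}\,(T/S_\star)^{1/2-\alpha}=S_\star$. Apply Theorem 5 with $S=S_\star$. Either the policy pays more than $S_\star$ for switches on $\nu_0$, where its regret is zero, or its expected regret on some $\nu_k$ is at least $cS_\star$.

The upper bound is Theorem 4 with $\beta=\alpha$. Its first term is at most $CS_\star$, because $\log(eT/K)\le C(T/K)^{(1-2\alpha)/(3-2\alpha)}$. ∎
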